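# Doubly robust estimation with Bayesian nuisance models: Elementary proofs of contraction and variance consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonelli, Papadogeorgou and Dominici showed that the doubly robust estimator, evaluated at posterior draws of the treatment and outcome models, contracts at the slower of $n^{-1/2}$ and the product of the two models' rates. They also showed that their variance estimator is consistent. We give short proofs of both theorems without sample splitting. For the first, we randomly thin each treatment arm so that it becomes a simple random subsample. The theorem then follows from the Chebyshev and Cauchy–Schwarz inequalities, with no separate argument for a misspecified model. The second follows from the triangle inequality and one Taylor expansion, and we obtain convergence in mean from fourth rather than eighth posterior moments. We state explicitly the conditions that the original proofs use, and give examples showing why they are needed.

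## 1 Introduction

Doubly robust estimators are a standard tool for estimating the effect of a treatment when there are many potential confounders (Robins et al., 1994; Bang and Robins, 2005). Their bias is a product of the errors of a treatment model and an outcome model, so they can converge quickly even when both models converge slowly (Farrell, 2015; Chernozhukov et al., 2018). Antonelli, Papadogeorgou and Dominici (2022), henceforth APD, carried this idea over to Bayesian models. Their Theorem 1 gives the posterior contraction rate of the doubly robust estimator. Its proof introduces limits for misspecified models, distinguishes cases according to which model is correct, and invokes asymptotic equicontinuity (van der Vaart, 1998, Lemma 19.24). That lemma requires convergence in the population norm, whereas contraction is assumed in the empirical norm. Their Theorem 2 gives consistency of a variance estimator. Its proof bounds three remainders under each of three variances, using central limit and bootstrap approximations.

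The difficulty is that the same observations are used to fit the models and to evaluate the estimator. Shin and Antonelli (2023) prove analogues of both theorems after splitting the sample, which removes this dependence but changes the estimator. Sert et al. (2025) and Wu et al. (2026) also split the sample. Yiu et al. (2025) and Schmidt and Wikle (2026) obtain Bernstein–von Mises theorems without splitting, by way of convergence in the population norm and an asymptotically negligible empirical process of influence functions. The closest argument in empirical norms is that of Farrell (2015), whose 2018 correction makes negligibility of the troublesome term an assumption.

In this paper, we prove both theorems for the original estimator by elementary means. The main step, Lemma 3, bounds that term by rejection sampling. It needs no equicontinuity, no comparison of empirical and population norms, and no preservation theorem for Donsker classes. Several ingredients are known. The decomposition of the estimator is standard, and conditioning on covariates and treatments to control the propensity score term follows Farrell (2015). Rejection sampling was used to remove importance weights by Zadrozny et al. (2003), and to estimate means uniformly over a class by Block and Polyanskiy (2023). In our proof it takes the place of a contraction inequality for bounded multipliers (Ledoux and Talagrand, 1991). Comparison with the oracle estimator in mean square, which underlies our variance proof, is also used by Wu et al. (2026).

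## 2 Notation, estimand, and identifying assumptions

The data $\boldsymbol D$ consist of $n$ independent observations $D_i=(X_i,T_i,Y_i)$ from $P_0$, with $T_i\in\{0,1\}$. The estimand is $\Delta^*=E\{Y(1)-Y(0)\}$. For $t=0,1$, let
$$p_t^*(x)=P_0(T=t\mid X=x),\qquad m_t^*(x)=E(Y\mid T=t,X=x).$$
We assume the following throughout.

*SUTVA:* $Y=Y(T)$.

*Unconfoundedness:* $Y(t)$ is independent of $T$ given $X$.

*Positivity:* $p_t^*\ge\delta$ for a constant $\delta>0$.

Together these give $\Delta^*=E\{m_1^*(X)-m_0^*(X)\}$.

A parameter $\Psi$ determines working models $p_t$ and $m_t$. We write $P_nv=n^{-1}\sum_i v(D_i)$, $P_0v=\int v\,dP_0$ and $\|v\|_n^2=P_nv^2$. The doubly robust estimator is
$$\Delta(\boldsymbol D,\Psi)=P_n\phi,\qquad \phi=\phi_1-\phi_0,\qquad \phi_t=m_t(X)+\frac{1(T=t)\{Y-m_t(X)\}}{p_t(X)}.\tag{1}$$
We denote by $\phi^*$ the function $\phi$ at the true models.

The symbols $\Pr$ and $E$ refer to the joint law of the data and one draw $\Psi$ from the posterior $\Pi(\cdot\mid\boldsymbol D)$. Thus $\Pr(\cdot)=E_{P_0}\Pi(\cdot\mid\boldsymbol D)$. The law $P_0$ ranges over a family that may change with $n$, so the number of covariates may grow. All limits and $O_P$ statements are uniform over this family. We fix a constant $K\ge1$, and $C$ denotes constants depending only on $K$ and $\delta$.

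## 3 Doubly robust estimation from posterior draws

### 3.1 The point estimator and its estimated variance

APD estimate $\Delta^*$ by $\widehat\Delta=E_{\Psi\mid\boldsymbol D}[\Delta(\boldsymbol D,\Psi)]$. They estimate $V=\operatorname{Var}(\widehat\Delta)$ by
$$\widehat V=\operatorname{Var}_{\boldsymbol D'}\big\{E_{\Psi\mid\boldsymbol D}[\Delta(\boldsymbol D',\Psi)]\big\}+\operatorname{Var}_{\Psi\mid\boldsymbol D}[\Delta(\boldsymbol D,\Psi)].\tag{2}$$
Here $\boldsymbol D'$ is a sample of size $n$ drawn with replacement from $\boldsymbol D$, and the posterior is not refitted.

### 3.2 Contraction and variance consistency

The rates are defined by two conditions, each imposed on both arms.

*Contraction of the two models:* For sequences $\epsilon_{nt}\to0$ (treatment) and $\epsilon_{ny}\to0$ (outcome),

- (C1) $\Pr(\|p_t-p_t^*\|_n>K\epsilon_{nt})\to0$;
- (C2) $\Pr(\|m_t-m_t^*\|_n>K\epsilon_{ny})\to0$.

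The regularity conditions are listed in Appendix A.1, where each is matched to its counterpart in APD. Assumptions 1 and 2 are moment and boundedness conditions. Assumption 3 is a weak form of the Donsker condition in APD's proof of their Theorem 1. Assumption 4 describes the smooth parametric setting of their Theorem 2.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\rho_n=\epsilon_{nt}\epsilon_{ny}$ if both (C1) and (C2) hold, and let $\rho_n=\eta_n$ if only one of them holds, with rate $\eta_n$. Then for every sequence $M_n\to\infty$,*
$$\sup_{P_0}E_{P_0}\Pi\Big(|\Delta(\boldsymbol D,\Psi)-\Delta^*|>\frac{2K^2}{\delta^2}\rho_n+\frac{M_n}{\sqrt n}\ \Big|\ \boldsymbol D\Big)\to0.\tag{3}$$

The contraction rate is therefore $\epsilon_n=\max(n^{-1/2},\rho_n)$, as in APD. They write the threshold as $M\epsilon_n$. When $\sqrt n\,\epsilon_n\to\infty$, taking $M_n=\sqrt n\,\epsilon_n$ in (3) gives this form with a fixed $M$. At the rate $n^{-1/2}$, the multiplier must be allowed to diverge, however slowly, even when both models are known (Appendix C).

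**Theorem 2.** *Suppose Assumptions 1 and 4 hold, so that both models are correct and contract faster than $n^{-1/4}$. Then*
$$E|\widehat V-V|=o(n^{-1})\qquad\text{and}\qquad E(\widehat\Delta-P_n\phi^*)^2=o(n^{-1}).$$

In particular $n(\widehat V-V)\to0$ in probability, which is APD's conclusion.

### 3.3 Performance without a Donsker condition

Theorem 1 becomes false if the restriction on the size of the outcome model, Assumption 3(a), is simply deleted. For Gaussian outcomes we can identify the cost of deleting it. This result is not used in proving the two theorems.

**Proposition 1.** *Suppose that $Y\mid T,X\sim N(m_T^*(X),1)$. Let the posterior of $(m_0,m_1)$ come from this Gaussian likelihood and any prior that does not depend on the treatments or outcomes. Under (C1), (C2) and Assumptions 1, 2 and 3(b),*
$$\Delta(\boldsymbol D,\Psi)-\Delta^*=O_P\big(n^{-1/2}+\epsilon_{nt}\epsilon_{ny}+\epsilon_{ny}^2\big).$$

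The additional term is attained by an example in Appendix C. It leaves the rate unchanged when $\epsilon_{ny}=O(n^{-1/4})$ or $\epsilon_{ny}=O(\epsilon_{nt})$.

## 4 Discussion

Two observations account for the brevity of the proofs. First, the rate in Theorem 1 is never faster than $n^{-1/2}$, so the linear terms need only be $O_P(n^{-1/2})$. Showing that they are $o_P(n^{-1/2})$ is what calls for equicontinuity and for limits of the models. The weaker bound holds whether or not either model converges. Second, the square roots of $V$ and $\widehat V$ are seminorms of $\phi$, so one bound on $\phi-\phi^*$ controls both.

Like APD's result, Theorem 2 concerns smooth parametric models that are both correct. We make no claim about the variance estimator under misspecification.

# Appendices

## A Proof that the variance estimator is consistent

### A.1 Assumptions and preliminaries

Let $e_t=Y-m_t^*(X)$ and $W=1+|e_0|+|e_1|$. Each assumption is imposed for $t=0,1$.

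*Assumption 1: Moments.* $P_0e_t^2\le K$.

This is APD's Assumption 1(c). We do not need bounded covariates.

*Assumption 2: Bounded draws.* With probability tending to one, $\min_ip_t(X_i)\ge\delta$ and $\|m_t-m_t^*\|_n\le K$.

APD display their Assumption 2 as bounds on posterior variances, but they interpret and use it as boundedness of $1/p_t$ and of the outcome error. Appendix B.3 also covers their formulation in terms of a misspecified limit.

For the next assumption, call a random function *tame* if, with probability tending to one, it belongs to a nonrandom class $\mathcal F$ of integrable functions for which
$$S_k=\sup_{v\in\mathcal F}\Big|\sum_{i=1}^k\{v(D_i)-P_0v\}\Big|$$
is $O_P(\sqrt n)$, with tail bounds uniform over $\delta n/2\le k\le n$. The class may depend on $n$ and $P_0$, and we take such suprema to be measurable. Every Donsker class qualifies, since $S_k/\sqrt k$ then converges in distribution. A conclusion that is uniform in $P_0$ uses this property uniformly in $P_0$.

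*Assumption 3: Size of the models (Theorem 1).*

- (a) The function $m_t-m_t^*$ is tame.
- (b) Either the posterior of $p_t$ depends on the data only through $(X_i,T_i)_{i\le n}$, or $1(T=t)e_t/p_t$ is tame.

APD impose Donsker conditions in their Appendix B, when they apply van der Vaart's lemma to their terms $A_1$ and $A_2$. Tameness keeps only the boundedness part of those conditions. The first option in (b) holds whenever the two models are fitted separately, as in APD's implementation. Assumption 3 also follows from the parametric conditions of their Appendix A, as we check in Appendix B.3.

*Assumption 4: Smooth models (Theorem 2).*

- (a) The functions $p_t(x)$ and $m_t(x)$ are twice differentiable in $\Psi\in\mathbb R^d$, and equal the true functions at $\Psi^*$. Their gradients and Hessians are bounded by $K$ in Euclidean and operator norm, respectively.
- (b) $\gamma_n=nE|\Psi-\Psi^*|^4\to0$.
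- (c) Almost surely $\min_ip_t(X_i)\ge\delta$, and the variables $e_t^2$ are uniformly integrable as $n$ and $P_0$ vary.

Part (a) is APD's smoothness condition. The choice of norms is immaterial for fixed $d$, which their use of the multivariate central limit theorem presupposes, and here $d$ may grow. Part (b) follows from their eighth moment condition 4(c) by Cauchy–Schwarz. The lower bound in (c) is the one they use to bound their term $A_3$. Uniform integrability is automatic for a fixed $P_0$.

Both proofs start from one identity. Fix an arm, suppress $t$, and put $A=1(T=t)$, $f=m-m^*$ and $q=p-p^*$. Substituting $Y-m=e-f$ in (1) gives
$$\phi_t=m^*+\frac{Ae}{p}+\Big(1-\frac A{p^*}\Big)f+\frac{Aqf}{pp^*}.\tag{A.1}$$
By the definitions of $m^*$ and $p^*$,
$$E(Ae\mid X,T)=0,\qquad E(1-A/p^*\mid X)=0.\tag{A.2}$$

### A.2 Reduction to a single remainder

Write $s^2(v)=P_n(v-P_nv)^2$ and $\sigma^2=\operatorname{Var}\phi^*(D_1)$. Set
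$$r=\phi-\phi^*,\qquad \kappa_n=E\big[P_nr^2+n(P_nr)^2\big].$$

**Lemma 1.** *If $\kappa_n<\infty$, then $E\{\sqrt{n\widehat V}-s(\phi^*)\}^2\le\kappa_n$ and $(\sqrt{nV}-\sigma)^2\le\kappa_n$.*

*Proof.* Let $\bar r=E_{\Psi\mid\boldsymbol D}\,r$. The bootstrap variance of the sample mean of $v$ is exactly $s^2(v)/n$, and $\phi^*$ does not involve $\Psi$. Hence (2) reads
$$n\widehat V=s^2(\phi^*+\bar r)+n\operatorname{Var}_{\Psi\mid\boldsymbol D}(P_nr).$$
The triangle inequalities in $\mathbb R^2$ and for the seminorm $s$, followed by Jensen's inequality, give
$$\{\sqrt{n\widehat V}-s(\phi^*)\}^2\le s^2(\bar r)+n\operatorname{Var}_{\Psi\mid\boldsymbol D}(P_nr)\le E_{\Psi\mid\boldsymbol D}\big[P_nr^2+n(P_nr)^2\big].$$
Taking expectations proves the first claim. Since $\widehat\Delta=P_n\phi^*+P_n\bar r$, the triangle inequality for standard deviations gives
$$(\sqrt{nV}-\sigma)^2\le nE(P_n\bar r)^2\le\kappa_n.\tag{A.3}$$
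∎

### A.3 Asymptotic behavior of the remainder

**Lemma 2.** *Under Assumptions 1 and 4,*
$$\kappa_n\le C\big\{\gamma_n+\gamma_n^{1/2}+P_0[W^21(W>n^{1/4})]\big\}\to0.$$

*Proof.* It suffices to treat one arm, for which (A.1) gives
$$r=Ae\Big(\frac1p-\frac1{p^*}\Big)+\Big(1-\frac A{p^*}\Big)f+\frac{Aqf}{pp^*}.$$
Let $h=|\Psi-\Psi^*|$ and $u=\min(h,1)$. Then $|f|\le Kh$ and $|q|\le Ku$, so $|r|\le C(h+Wu)$ at the sample points. With gradients evaluated at $\Psi^*$, define
$$g=-\frac{Ae}{(p^*)^2}\nabla p+\Big(1-\frac A{p^*}\Big)\nabla m.$$
This function satisfies $|g|\le CW$, and $P_0g=0$ by (A.2).

If $h\le1$, Taylor's theorem and $p,p^*\ge\delta$ give $|r-g^\top(\Psi-\Psi^*)|\le CWh^2$. If $h>1$, then $|r|\le C(h^2+W)$. In either case, with $G=(g,W)$,
$$|P_nr|\le u|P_ng|+C(h^2+u^2P_nW)\le C\{h^2+u|P_nG-P_0G|\},$$
where we used $P_0W\le C$. Therefore
$$\kappa_n\le C\,E\big[h^2+nh^4+u^2Q(G)\big],\qquad Q(G)=P_n|G|^2+n|P_nG-P_0G|^2.\tag{A.4}$$
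The first two terms have total expectation at most $\gamma_n^{1/2}+\gamma_n$.

For the third, write $G=G'+G''$ with $G'=G\,1(W\le n^{1/4})$, so that $Q(G)\le2Q(G')+2Q(G'')$. Independent centered vectors $\xi_i$ bounded by $b$ satisfy $E|\sum_i\xi_i|^4\le3n^2b^4$, because a term of the expansion has mean zero unless every index is repeated. Taking $b=Cn^{1/4}$ shows that $EQ(G')^2\le Cn$. By Cauchy–Schwarz and $u\le1$, respectively,
$$E[u^2Q(G')]\le(Eh^4)^{1/2}(Cn)^{1/2}\le C\gamma_n^{1/2},$$
$$E[u^2Q(G'')]\le2P_0|G''|^2\le CP_0[W^21(W>n^{1/4})].$$
Substitute these bounds in (A.4). ∎

*Proof of Theorem 2.* Since $m_1^*-m_0^*=e_0-e_1$, we have $|\phi^*|\le CW$. The $L^1$ law of large numbers for uniformly integrable variables then gives
$$E\{s(\phi^*)-\sigma\}^2\le E|s^2(\phi^*)-\sigma^2|\to0.$$
By Lemmas 1 and 2, the difference of $\sqrt{n\widehat V}$ and $\sqrt{nV}$ tends to zero in $L^2$, and their sum is bounded in $L^2$. Cauchy–Schwarz yields $nE|\widehat V-V|\to0$. The second assertion follows from (A.3). ∎

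## B Proof of the posterior contraction rate

From Appendix A, this proof uses only the assumptions and the formulas (A.1) and (A.2).

### B.1 Thinning a treatment arm

**Lemma 3.** *Let $f$ be a tame random function of $X$ with $\|f\|_n=O_P(1)$. However $f$ depends on the data,*
$$P_n[(1-A/p^*)f]=O_P(n^{-1/2}).$$

*Proof.* Given the data and $f$, draw independent Bernoulli variables $B_i$ with means $\delta A_i/p^*(X_i)$. These means lie in $[0,1]$ by positivity. The average $P_n[(B/\delta-A/p^*)f]$ has conditional mean zero and conditional variance at most $\|f\|_n^2/(n\delta^2)$. By Chebyshev's inequality, we may therefore replace $A/p^*$ by $B/\delta$.

The pairs $(X_i,B_i)$ are i.i.d. with $\Pr(B_i=1\mid X_i)=\delta$. Thus $(B_i)_{i\le n}$ is independent of the covariates, and $N=\sum_iB_i$ is Binomial$(n,\delta)$. Now
$$nP_n\Big[\Big(1-\frac B\delta\Big)f\Big]=\sum_{i=1}^n\{f(X_i)-P_0f\}-\frac1\delta\sum_{i:B_i=1}\{f(X_i)-P_0f\}+\Big(n-\frac N\delta\Big)P_0f.$$
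Take the class $\mathcal F$ in the definition of tameness to consist of functions of $X$. With probability tending to one, $f\in\mathcal F$ and $N\ge\delta n/2$. On this event, bound each sum by its supremum over $\mathcal F$. The first supremum is $S_n$. Given $(B_i)_{i\le n}$ with $N=k$, the second has the law of $S_k$. Both are therefore $O_P(\sqrt n)$. So is the last term, because $n-N/\delta=O_P(\sqrt n)$ and $|P_0f|\le\|f\|_n+S_n/n$. ∎

### B.2 Proof of Theorem 1

Average (A.1) over the sample, subtract arm 0 from arm 1, and consider the four terms in order.

The first contributes $P_n(m_1^*-m_0^*)=P_n(e_0-e_1)$, which has mean $\Delta^*$ and variance at most $4K/n$.

The second is $O_P(n^{-1/2})$ in each arm. Under the first option in Assumption 3(b), condition on $(X_i,T_i)_{i\le n}$ and $p$. The summands are then independent and centered by (A.2), so
$$E\big[\{P_n(Ae/p)\}^2\,1\{\min_ip(X_i)\ge\delta\}\big]\le K/(n\delta^2).$$
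Under the second option, $Ae/p$ is tame and $P_0(Ae/p)=0$, so $|P_n(Ae/p)|\le S_n/n$ with probability tending to one.

The third is $O_P(n^{-1/2})$ by Lemma 3.

Applying Cauchy–Schwarz to the fourth, we obtain
$$|\Delta(\boldsymbol D,\Psi)-\Delta^*|\le\frac1{\delta^2}\sum_{t=0}^1\|p_t-p_t^*\|_n\,\|m_t-m_t^*\|_n+O_P(n^{-1/2}).\tag{A.5}$$

Contraction has not yet been used. With probability tending to one, the first norm is at most $K\epsilon_{nt}$ under (C1), and at most $1$ regardless. Likewise, the second is at most $K\epsilon_{ny}$ under (C2), and at most $K$ regardless. Each product is thus at most $K^2\rho_n$, which proves (3). ∎

### B.3 Other forms of the original hypotheses

The following observations show that Theorem 1, with $C$ in place of $2K^2/\delta^2$, covers the other ways in which APD's hypotheses can be read.

*Only one model contracts.* In this case Assumption 3 is needed only for the other model. Under (C2), the third term of (A.1) has average at most $\|f\|_n/\delta$ in absolute value, so part (a) is unnecessary.

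Under (C1), let $v$ be any fixed function with $P_0v^2\le K$. Since $|q|\le1$,
$$|vq|\le q^2/\eta_n+\min(\eta_nv^2,|v|).$$
The minimum has mean at most $K\eta_n$ and variance at most $K$. Hence $P_n|vq|\le C\eta_n+O_P(n^{-1/2})$.

Taking $v=e$ lets us replace $Ae/p$ by the fixed centered function $Ae/p^*$, so part (b) is unnecessary. Taking $v=\widetilde m-m^*$ shows that Assumption 2 may bound $\|m-\widetilde m\|_n$ instead of $\|m-m^*\|_n$, for any nonrandom $\widetilde m$ with $P_0(\widetilde m-m^*)^2\le K$. This covers an outcome posterior that contracts around an incorrect limit.

*Parametric conditions in place of Donsker conditions.* Suppose the derivative bounds of Assumption 4(a) hold and $nE|\Psi-\widetilde\Psi|^4\to0$. Here $\widetilde\Psi$ is either $\Psi^*$ or a nonrandom value whose models satisfy $\widetilde p\ge\delta$ and $P_0(\widetilde m-m^*)^2\le K$.

By Markov's inequality, $|\Psi-\widetilde\Psi|\le n^{-1/4}$ with probability tending to one. On this ball, $p\ge\delta/2$ and $|m-\widetilde m|\le K$ for large $n$, which gives Assumption 2 in the form just described, after halving $\delta$. Moreover, each of $m-m^*$ and $Ae/p$ equals $a+b^\top(\Psi-\widetilde\Psi)$ up to an error of at most $CWn^{-1/2}$, for fixed functions with $P_0(a^2+|b|^2)\le C$. Consequently
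$$ES_k\le C\sqrt k+Ckn^{-1/2}\le C\sqrt n\qquad(k\le n),$$
and Assumption 3 holds.

## C Why the qualifications are needed

In all three examples, $X$ is uniform on $[0,1]$, $T$ is a fair coin, and $Y(0)=Y(1)$ is standard normal, all independently. Thus $p_t^*=1/2$, $m_t^*=0$ and $\Delta^*=0$.

*A fixed multiplier at the rate $n^{-1/2}$.* If the prior is concentrated at the truth, then $\sqrt n\,\Delta(\boldsymbol D,\Psi)\sim N(0,4)$. For fixed $M$, the probability of exceeding $Mn^{-1/2}$ does not tend to zero.

*Propensity scores near zero.* Let $m_t=0$ and $p_1=\cos^2(\pi/4+\alpha)$. Choose $\alpha_n\in(0,\pi/4)$ so that $p_1=\exp(-n)$ at $\alpha=\alpha_n$. Given the covariates, let the prior be a point mass at $\alpha_n$ if $X_1\le n^{-3}$, and at $0$ otherwise. All posterior variances vanish and $E\alpha^8\le n^{-3}$, so APD's displayed Assumptions 1–4 hold. However, $V\ge\exp(2n)/(2n^4)$, while $n\widehat V\to4$ in probability. A bound on posterior variances therefore cannot replace the lower bound in Assumption 4(c).

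*An unrestricted outcome model.* Put $a=n^{-1/4}$ and divide $[0,a]$ into $n^3$ equal cells. Under the prior, $p_t=1/2$, $m_0=0$, and $m_1$ vanishes outside $[0,a]$ and takes independent $N(1,1)$ values on the cells. Use the Gaussian likelihood with unit variance.

With probability tending to one, no two observations share a cell. Given such covariates, the triples $(T_i,Y_i,m_1(X_i))$ are independent. For $X_i\le a$, the posterior of $m_1(X_i)$ is $N(1,1)$ if $T_i=0$ and $N((1+Y_i)/2,1/2)$ if $T_i=1$. Hence
$$\phi(D_i)=(1-2T_i)\{m_1(X_i)-2Y_i\}$$
has conditional mean $\tfrac14 1(X_i\le a)$ and bounded variance. It follows that $\Delta(\boldsymbol D,\Psi)=a/4+O_P(n^{-1/2})$, and in the same way $\|m_1\|_n^2=3a/2+O_P(n^{-1/2})$.

Thus (C1) and (C2) hold with $\epsilon_{nt}=n^{-1/2}$ and $\epsilon_{ny}=a^{1/2}$, as do Assumptions 1, 2 and 3(b). Yet the error has order $\epsilon_{ny}^2=n^{-1/4}$ rather than $n^{-1/2}$.

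## D Proof of Proposition 1

Only Lemma 3 needs replacing. We combine a change of measure familiar from PAC-Bayesian bounds (Catoni, 2007) with the Jensen bound on the marginal likelihood used by Ghosal et al. (2000).

Condition on the covariates and fix an arm. For $m=(m_0,m_1)$, define
$$H_m=nP_n[(1-A/p^*)f],\qquad \Theta=\{m:\max_t\|m_t-m_t^*\|_n\le K\epsilon_{ny}\}.$$
We claim that
$$E[\,|H_m|\,1(m\in\Theta)]\le\log2+Cn\epsilon_{ny}^2.\tag{A.6}$$
This is trivial if $\Theta$ has prior mass zero. Otherwise, let $\Pi'$ be the prior conditioned on $\Theta$, let $L_m$ be the likelihood ratio against the truth, and put $Z=\int L_m\,d\Pi'$. Write $E'$ for expectation when $m$ is drawn from the posterior conditioned on $\Theta$, which is $L_m\,d\Pi'/Z$. The left side of (A.6) is at most $E'|H_m|$.

The variable $H_m$ does not involve the outcomes for fixed $m$, and $L_m$ has mean one given the treatments. Therefore
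$$E'[Z\exp|H_m|]=\int E[\exp|H_m|]\,d\Pi'(m)\le2\exp(Cn\epsilon_{ny}^2).$$
Here we used Hoeffding's (1963) lemma: a centered variable $\xi$ confined to an interval of length $\ell$ satisfies $E\exp(\pm\xi)\le\exp(\ell^2/8)$. For the $i$th summand of $H_m$, we have $\ell\le|f(X_i)|/\delta$.

By Jensen's inequality and the form of the Gaussian likelihood,
$$E\log Z\ge\int E\log L_m\,d\Pi'\ge-K^2n\epsilon_{ny}^2.$$
A second application of Jensen's inequality gives $E\log Z+E'|H_m|\le\log E'[Z\exp|H_m|]$, which proves (A.6).

Finally, average over the covariates. Since $\Pr(m\in\Theta)\to1$, Markov's inequality gives $H_m/n=O_P(n^{-1}+\epsilon_{ny}^2)$. The other three terms of (A.1) are bounded as in Appendix B.2. ∎
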